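# Limits on the assessment of hatching time when larvae differ in their response to temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hatching time of fly larvae can be estimated by inserting laboratory growth curves into a differential equation driven by the crime scene temperature. Pigoli et al. (2017) give convergence rates for this method when the equation holds for the mean length. We suppose instead that it holds for each larva, and that the ages at which larvae reach a given length at a given constant temperature differ by at most a small amount $\sigma$. We consider feeding larvae, growth curves with four bounded derivatives, and a known scene temperature that rises or falls smoothly during some period. In this setting we find the exact order of the minimax error that remains with unlimited data. It is $\sigma^{5/4}$ for constant temperature experiments, and the infinite-data version of the existing estimator attains it. One change of temperature in the incubator reduces it to $\sigma^{7/4}$, and two changes to $\sigma^{9/4}$. No fixed number of temperatures per larva improves the last order, even with continuous monitoring.

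## 1 Introduction

The age of the blow fly larvae on a body gives investigators a lower bound for the time since death. It is inferred from reference experiments in which larvae are reared at constant temperatures, killed and measured. Because the temperature at a crime scene varies, some rule must carry the laboratory results over to the scene. The traditional rule adds up degree hours. Pigoli et al. (2017) proposed a more flexible one: growth proceeds at the rate seen in the laboratory at the current temperature and the current length. Their Theorem 4 bounds the error of the estimated hatching time by terms that all vanish as the amount of data grows.

The argument for this rule applies naturally to one larva, but the rule is imposed on the mean of many. Individuals differ in their response to temperature (see Kingsolver et al., 2004, for caterpillars). An experiment at constant temperatures never shows whether the larvae that get ahead in the cold also grow fast in the warm. We ask how much accuracy this costs when every larva follows the rule exactly, and how much a richer experiment can recover.

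Let $\sigma$ bound the differences in age between larvae of equal length reared at the same constant temperature. We treat the feeding phase, assume four derivatives as Pigoli et al. do, and require the known scene temperature to have a smooth stretch with nonzero slope. For small $\sigma$, the best worst-case error with unlimited data has the following order.

| Temperatures experienced by each laboratory larva | 1 | 2 | 3 | any fixed number above 3 |
|---|---|---|---|---|
| Error in the hatching time | $\sigma^{5/4}$ | $\sigma^{7/4}$ | $\sigma^{9/4}$ | $\sigma^{9/4}$ |

The upper bounds need one measurement per larva. The lower bounds allow exact continuous monitoring and adaptively chosen temperatures. They do not contradict Theorem 4 of Pigoli et al., which postulates the equation for the mean. They show that no estimator is uniformly consistent once the postulate is made for individuals instead.

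It is well known that a mean growth curve need not obey the individual growth law (Sainsbury, 1980). Distributions of growth laws are estimated by Banks and Fitzpatrick (1991) and Lyons et al. (2026), and the observability of heterogeneous populations is studied by Zeng et al. (2015) and Chen (2018). The missing information resembles the joint law of potential outcomes (Heckman et al., 1997). The closest result on the choice of experiment is that of Sontag et al. (2006): constant inputs do not identify a generic bilinear system, whereas pulses of varying width do. Schötz and Siebel (2024) give lower bounds for the sampling error in estimating a single differential equation. We know of no earlier determination of the error considered here.

Our lower bound borrows two ideas. The first is to multiply by means of commutators (Barrington, 1989; Ben-Or and Cleve, 1992). The second is that the parity of $q+1$ random signs is invisible in any $q$ of them (see Bogdanov et al., 2016). Section 2 gives the model, Section 3 an example and Section 4 the results. Assumptions are collected in Appendix A and proofs in Appendix B.

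## 2 Model and methods

### 2.1 The growth process

*Individual larvae.* Lengths are measured from the common length at hatching. A larva with constant temperature curves $L_T$ has growth rate $g(T,\cdot)=L_T'\circ L_T^{-1}$, and we identify the larva with $g$. If it hatches at $t_h\in[t_a,t^*]$ under the temperature profile $\theta$, its length solves
$$X'(t)=g(\theta(t),X(t)),\qquad X(t_h)=0. \tag{1}$$
Rates lie in the class $\mathcal G_s$ of (H1). They take values in $[1/B,B]$, are Lipschitz in temperature and have $s$ bounded derivatives in length. Growth curves with four derivatives correspond to $s=3$. At the collection time $t^*$, no length exceeds $\ell=B(t^*-t_a)$.

*Populations.* A population is a probability distribution $P$ on $\mathcal G_s$. At constant temperature $T$, the larva $g$ reaches length $x$ at age
$$A_T^g(x)=\int_0^x\frac{dy}{g(T,y)}.$$
We write $\mathcal P_s(\sigma)$ for the populations in which these ages differ between larvae by at most $\sigma$, for all $T$ and all $x\in[0,\ell]$. The mean length at collection is $M_P(t_h)=E_PX(t^*)$.

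### 2.2 Data for the estimation of the hatching time

At the scene one measures $n_{obs}$ larvae, all hatched at $t_h$. Laboratory larvae come from the same population. We distinguish three kinds of experiment.

*Destructive $q$-stage experiments.* A larva is kept at temperatures $T_1,\dots,T_q$ for prescribed durations $\tau_1,\dots,\tau_q\ge0$ and is then measured once. The distributions of its length, for all such schedules, are the *destructive $q$-stage laws* of $P$. The usual experiment has $q=1$.

*Monitored $q$-stage experiments.* A larva is followed continuously, and the temperature changes when it reaches prescribed lengths $0=x_0<x_1<\dots<x_q=\ell$. This reveals $g(T_i,\cdot)$ on $[x_{i-1},x_i]$ for each $i$. The joint distributions of these restrictions are the *monitored $q$-stage laws*.

*General $q$-temperature experiments.* For each larva, the experimenter chooses at most $q$ temperatures in succession, using anything observed so far, and learns at most the functions $g(T_i,\cdot)$. This covers both previous kinds. It also covers any number of switches among $q$ temperatures, which may differ from larva to larva.

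## 3 An illustrative example

We ignore smoothness and positivity of the rates for the moment. Let $\theta(t)=t$ and give each larva two signs $\varepsilon_1,\varepsilon_2$. Its rate is $g(T,x)=1+w_T(x-T)$, with $w_T=0$ for $T<1$. Its lead $z=X(t)-t$ then satisfies $z'=w_t(z)$, starting from $z_0=-t_h$. For small $d,k>0$ choose $w_T$ as follows.

| Temperature | $w_T(z)$ | Lead at the end of the interval |
|---|---|---|
| $[1,2)$ | $-z\log(1+k\varepsilon_2)$ | $z_0/(1+k\varepsilon_2)$ |
| $[2,3)$ | $d\varepsilon_1$ | $z_0/(1+k\varepsilon_2)+d\varepsilon_1$ |
| $[3,4)$ | $z\log(1+k\varepsilon_2)$ | $z_0+d\varepsilon_1+dk\varepsilon_1\varepsilon_2$ |
| $[4,5]$ | $-d\varepsilon_1$ | $z_0+dk\varepsilon_1\varepsilon_2$ |

Let $\varepsilon_1$ be a fair sign, with $\varepsilon_2=\varepsilon_1$ in one population and $\varepsilon_2=-\varepsilon_1$ in another. Each temperature involves at most one sign, so constant temperature experiments cannot separate the two. Suppose the first population hatches at time $dk$ and the second at $-dk$. Then every larva of either population has length exactly $5$ at time $5$.

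Now confine the perturbation to a range of lengths of width $h$. With three bounded derivatives it can have height $d\asymp h^3$ and slope $k\asymp h^2$. It changes laboratory ages by $O(h^4)$, so we may take $h=\sigma^{1/4}$. This suggests an ambiguity $dk\asymp\sigma^{5/4}$, which Theorem 1 confirms.

## 4 Asymptotic properties

Set
$$\gamma(q,s)=\frac{s+(s-1)\min(q,s)}{s+1}.$$
Thus $\gamma(q,3)$ equals $5/4$, $7/4$ and $9/4$ for $q=1$, $q=2$ and $q\ge3$. All statements hold for sufficiently small $\sigma>0$. The constants $C$ in the upper bounds depend only on $B$, $\ell$ and $s$. In particular they do not depend on how fast the scene temperature fluctuates.

*Step 1: A lower bound for every method.* Fix a smooth rate $g^0$ that satisfies (H1) with a constant smaller than $B$, for example $g^0\equiv1$.

**Theorem 1.** *Assume (H1)–(H4), and fix $q\ge1$ and $s\ge2$. There are $c>0$, independent of $\sigma$, populations $P_\pm\in\mathcal P_s(\sigma)$ and hatching times $t_\pm$ with $t_+-t_-\ge2c\,\sigma^{\gamma(q,s)}$, such that:*

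1. *every $q$-temperature experiment has the same distribution of outcomes under $P_+$ and $P_-$;*
2. *all larvae of $P_+$ hatched at $t_+$, and all larvae of $P_-$ hatched at $t_-$, have the same length at $t^*$;*
3. *all larvae of both populations satisfy $|A^g_T(x)-A_T^{g^0}(x)|\le\sigma/2$ for all $T$ and $x$.*

The complete data therefore have the same law in the two scenarios. Whatever the sample sizes, every estimator has mean absolute error at least $c\sigma^{\gamma(q,s)}$ in one of them. A confidence interval with coverage $1-\alpha$ in both has length at least $2c\sigma^{\gamma(q,s)}$ with probability at least $1-2\alpha$.

*Step 2: The estimator based on mean curves.* Let $\bar L_T$ be the mean constant temperature curve and put $g_P(T,\cdot)=\bar L_T'\circ\bar L_T^{-1}$. Let $\widehat M(t)$ be the value at $t^*$ of the solution of (1) with rate $g_P$ and hatching time $t$. With exact means and exact integration, the estimator of Pigoli et al. is
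$$t_h^\infty=\arg\min_{t_a\le t\le t^*}|\widehat M(t)-M_P(t_h)|.$$

**Theorem 2.** *Assume (H1) with $s=3$ and (H3). If $\operatorname{Var}_PA_T^g(x)\le\sigma^2$ for all $T$ and $x\in[0,\ell]$, and in particular under (H2), then $|t_h^\infty-t_h|\le C\sigma^{5/4}$.*

By Theorem 1, no other use of constant temperature data improves this order under (H4).

*Step 3: Experiments with several stages.* Destructive sampling never shows the same larva twice. Even so, it attains the order in Theorem 1 for every $q$.

**Theorem 3.** *Assume (H1)–(H3) with $s=3$, and fix $q\ge1$.*

*(a) If $P,P'\in\mathcal P_3(\sigma)$ have the same destructive $q$-stage laws and $M_P(t_h)=M_{P'}(t_h')$, then $|t_h-t_h'|\le C\sigma^{\gamma(q,3)}$.*

*(b) Assume also (H4) and (H5). For a destructive $q$-stage experiment on $N$ larvae, let*
$$R_{N,n_{obs}}=\inf_{\widehat t_h}\ \sup_{P\in\mathcal P_3(\sigma),\ t_h\in[t_a,t^*]}E|\widehat t_h-t_h|.$$
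*Then*
$$c\,\sigma^{\gamma(q,3)}\le\lim_{N,n_{obs}\to\infty}R_{N,n_{obs}}\le C\sigma^{\gamma(q,3)}.$$

*Step 4: Other degrees of smoothness.* The gain stops at three stages because the rates have three derivatives. For monitored experiments we can match Theorem 1 at every smoothness.

**Theorem 4.** *Assume (H1)–(H3) with $s\ge2$. If $P,P'\in\mathcal P_s(\sigma)$ have the same monitored $q$-stage laws and $M_P(t_h)=M_{P'}(t_h')$, then $|t_h-t_h'|\le C\sigma^{\gamma(q,s)}$.*

## 5 Conclusions

Under our assumptions, variation between larvae leaves an error in the hatching time that replication cannot remove. With constant temperature data, the mean curve method already has the best possible limiting order, so an improvement must come from the experiment. With four derivatives, the first two changes of temperature each gain a factor of order $\sqrt\sigma$, and further changes do not affect the order.

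These are worst-case statements for feeding larvae and small $\sigma$. We have not evaluated the constants or the size of the effect in any real species. The lower bound does not cover laboratory temperatures that vary continuously, such as a replay of the scene profile. Whether destructive experiments attain $\gamma(q,s)$ for all $q$ when $s\ne3$ remains open.

## Appendix A: Assumptions

Temperatures lie in a compact interval $\mathcal T$. A constant $B>1$ and an integer $s\ge2$ are fixed. Larvae are independent draws from the population. Any measurement errors are independent of them, with a fixed law.

**(H1)** Each larva follows (1) with $g\in\mathcal G_s$. This is the set of functions $g:\mathcal T\times\mathbb R\to[1/B,B]$ that are $B$-Lipschitz in $T$ and satisfy $|\partial_x^jg|\le B$ for $1\le j\le s$. It carries the topology of locally uniform convergence.

Here and below, a bound on the highest derivative means a Lipschitz bound on the preceding one. Rates are defined for all real lengths only to avoid boundary conventions.

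**(H2)** $P\in\mathcal P_s(\sigma)$. That is, $|A_T^g(x)-A_T^{\tilde g}(x)|\le\sigma$ for all $g,\tilde g$ in the support of $P$, all $T\in\mathcal T$ and all $x\in[0,\ell]$.

**(H3)** The profile $\theta:[t_a,t^*]\to\mathcal T$ is known and piecewise continuous.

**(H4)** On some interval $J=[t_1,t_2]$ with $t_a<t_1<t_2<t^*$, the profile is continuously differentiable and $\theta'$ does not vanish.

**(H5)** Laboratory schedules are drawn independently of each other and of the larvae, from a fixed distribution with full support on $(\mathcal T\times[0,\infty))^q$. All lengths are measured with independent centred Gaussian errors of known variance, possibly zero.

## Appendix B: Proofs

Throughout,
$$h=\sigma^{1/(s+1)},\qquad\rho=h^s,\qquad\eta=h^{s-1},\qquad m=\min(q,s).$$
Thus $\sigma^{\gamma(q,s)}=\rho\eta^m$ and $\rho^{s-1}=\eta^s$. A quantity is called *deterministic* if it does not depend on the larva $g$.

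Take two solutions of (1) with the same rate and hatching times $t<t'$. Their gap at time $t'$ lies between $(t'-t)/B$ and $B(t'-t)$. By Gronwall's inequality, at all later times up to $t^*$,
$$e^{-\ell}(t'-t)/B\ \le\ \text{gap}\ \le\ Be^{\ell}(t'-t). \tag{2}$$

### B.1 Proof of Theorem 1

Let $\varepsilon_1,\dots,\varepsilon_{q+1}$ be signs. Let $\kappa\in(0,1/2)$ be a constant to be chosen, and put $\delta=\kappa^{m+1}\rho\eta^m$. In this proof $C$ may depend on $q$, $\theta$ and $g^0$, but not on $\kappa$ or $h$.

*Computing the parity.* A *move* is the time-one flow of a smooth vector field $w$ that is supported in $[-h,h]$, depends on at most one sign, and satisfies
$$|w^{(j)}|\le C\kappa h^{s-j},\qquad0\le j\le s. \tag{3}$$
We construct a sequence of moves, whose number does not depend on $h$ or $\kappa$, with composition
$$z\mapsto z+\delta\,\varepsilon_1\cdots\varepsilon_{q+1}\qquad\text{for }|z|\le2\delta. \tag{4}$$

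Let $\chi$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. The fields
$$d\,\chi(z/h)\quad(|d|\le\kappa\rho),\qquad\pm\log(1+\kappa\eta\varepsilon_i)\,z\,\chi(z/h)$$
satisfy (3). All orbits below remain $O(\rho)=o(h)$, so these fields act on them as exact translations and dilations.

Suppose $q\le s$. Let $V_1$ be translation by $\kappa\rho\varepsilon_1$ and let $K_i$ be multiplication by $1+\kappa\eta\varepsilon_i$. Define
$$V_i=V_{i-1}^{-1}\circ K_i\circ V_{i-1}\circ K_i^{-1},\qquad2\le i\le q+1.$$
If $V_{i-1}$ is translation by $d$, then $V_i$ is translation by $\kappa\eta\varepsilon_id$. Hence $V_{q+1}$ satisfies (4).

Suppose $q>s$, so that $\delta=\kappa(\kappa\rho)^s$. Fix a smooth compactly supported function $\pi$ equal to $(-1)^n$ on $[n-1/4,n+1/4]$ for $n=0,\dots,q+1$. First translate by $\kappa\rho(1-\varepsilon_i)/2$ for each $i$. Next apply the field $\delta\,\pi(z/(\kappa\rho))$. Finally undo the translations.

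The middle field is supported in $[-h,h]$ for small $h$. Its $j$th derivative is at most $C\kappa(\kappa\rho)^{s-j}$, so it satisfies (3). Since $3\delta\le\kappa\rho/4$ for small $h$, it shifts the point by $(-1)^n\delta$, where $n$ is the number of negative signs. This gives (4).

*Turning moves into growth rates.* Fix $t_+\in(t_a,t_1)$. Let $x_1$ be the length at $t_1$ of the larva $g^0$ hatched at $t_+$. Let $\Lambda(t,z)$ solve
$$\partial_t\Lambda=g^0(\theta(t),\Lambda),\qquad\Lambda(t_1,z)=x_1+z.$$
For each $t$, the map $\Lambda(t,\cdot)$ is a smooth diffeomorphism of $\mathbb R$.

Let $w_1,w_2,\dots$ be the fields above, in order of application. Choose smooth $\beta_n\ge0$ of integral one, with disjoint supports arranged in that order inside a compact interval $J'\subset(t_1,t_2)$. As $\theta$ is injective on $J$, we may define $u_\varepsilon$ by
$$u_\varepsilon(\theta(t),\Lambda(t,z))=\partial_z\Lambda(t,z)\sum_n\beta_n(t)w_n(z),\qquad t\in J,$$
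with $u_\varepsilon(T,\cdot)=0$ for $T\notin\theta(J)$. Put $g_\varepsilon=g^0+u_\varepsilon$.

By (3), (H4) and the chain rule, $|\partial_x^ju_\varepsilon|\le C\kappa h^{s-j}$ for $0\le j\le s$, and $|\partial_Tu_\varepsilon|\le C\kappa h^{s-1}$. Each $u_\varepsilon(T,\cdot)$ is supported in an interval of length at most $Ch$. Therefore $|A^{g_\varepsilon}_T-A_T^{g^0}|\le C\kappa\sigma$. Fix $\kappa$ so small that $g_\varepsilon\in\mathcal G_s$ and statement 3 holds.

Let $P_\pm$ be the law of $g_\varepsilon$ when $\varepsilon$ is uniform subject to $\prod_i\varepsilon_i=\pm1$. Both populations belong to $\mathcal P_s(\sigma)$.

*The laboratory.* The function $g_\varepsilon(T,\cdot)$ depends on at most one sign, whose index is determined by $T$. An experiment thus consults at most $q$ signs per larva. Any $q$ signs are independent and fair under both populations. Given all earlier observations, each newly consulted sign is therefore fair under both. This proves statement 1.

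*The scene.* By (2), there is $t_-\in(t_a,t_+)$ with $t_+-t_-\ge2\delta/(Be^\ell)$ such that the larva $g^0$ hatched at $t_-$ has length $x_1+2\delta$ at $t_1$. Let $z$ solve $z'=\sum_n\beta_n(t)w_n(z)$, starting from $0$ for $P_+$ and from $2\delta$ for $P_-$.

We claim that $\Lambda(t,z(t))$ solves (1) with rate $g_\varepsilon$. On $J$ this follows from the definition of $u_\varepsilon$. For $t\notin J$, the length $\Lambda(t,z(t))$ stays a fixed distance from $\Lambda(J',0)$, because $g^0\ge1/B$ and $z=O(\rho)$. But $u_\varepsilon$ vanishes at lengths further than $Ch$ from that set, which proves the claim.

By (4), the final value of $z$ is $0+\delta$ under $P_+$ and $2\delta-\delta$ under $P_-$. This proves statement 2. ∎

### B.2 An interpolation bound and the proof of Theorem 2

The following is a local form of the Landau–Kolmogorov inequality.

**Lemma 1.** *For $x\in[-h,\ell+h]$ there are points $x_0,\dots,x_s\in[0,\ell]$, depending only on $x$ and $h$, such that for all $g,\bar g\in\mathcal G_s$, all $T$ and $0\le j\le s$,*
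$$|\partial_x^j(g-\bar g)(T,x)|\le Ch^{s-j}\Big(1+\sigma^{-1}\max_i|A_T^g(x_i)-A_T^{\bar g}(x_i)|\Big).$$

*Proof.* Take the points with spacing $h$, within $(s+1)h$ of $x$. The function $D=A_T^g-A_T^{\bar g}$ has a bounded derivative of order $s+1$. Its Taylor polynomial of degree $s$ at $x$ is therefore at most $|D(x_i)|+C\sigma$ in absolute value at $x_i$. Lagrange interpolation gives
$$|D^{(j)}(x)|\le Ch^{-j}\big(\sigma+\max_i|D(x_i)|\big),\qquad j\le s.$$
Since $g-\bar g=-g\bar gD'$, Leibniz's rule gives the lemma for $j<s$. The case $j=s$ follows from (H1). ∎

*Proof of Theorem 2.* Let $\tilde g=E_Pg$ and let $\|\cdot\|$ be the $L^2(P)$ norm. Apply Lemma 1 to two independent larvae and use Jensen's inequality. This gives $\|\partial_x^j(g-\tilde g)(T,x)\|\le Ch^{3-j}$ for $j=0,1$ and $x\in[0,\ell]$.

If a random length $X$ has mean $x\in[0,\ell]$ and standard deviation $d$, Taylor's formula yields
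$$|Eg(T,X)-\tilde g(T,x)|\le|\operatorname{Cov}(\partial_xg(T,x),X)|+Bd^2/2\le C(h^2d+d^2). \tag{5}$$

At constant temperature, let $x=\bar L_T(t)\in[0,\ell]$. Then $L_T(t)-x=k\,(t-A_T^g(x))$ for a random $k\in[1/B,B]$. The left side has mean zero, so $|t-EA_T^g(x)|\le B^2\sigma$, and hence $\|L_T(t)-x\|\le C\sigma$. As $g_P(T,x)=Eg(T,L_T(t))$, inequality (5) gives $g_P=\tilde g+O(h^6)$ on $\mathcal T\times[0,\ell]$.

At the scene, let $\tilde X$ solve (1) with rate $\tilde g$. Gronwall's inequality gives
$$|X(t)-\tilde X(t)|\le C\int_{t_h}^t|g-\tilde g|(\theta(r),\tilde X(r))\,dr.$$
So $X(t)$ has standard deviation $O(h^3)$. By (5),
$$(EX)'=\tilde g(\theta,EX)+O(h^5)=g_P(\theta,EX)+O(h^5).$$
The rate $g_P$ takes values in $[1/B,B]$. It is $B$-Lipschitz in length, since $|\bar L_T''|\le B\bar L_T'$. Hence $|\widehat M(t_h)-M_P(t_h)|\le Ch^5$. By minimality, $|\widehat M(t_h^\infty)-\widehat M(t_h)|\le2Ch^5$. Applying (2) to $g_P$ completes the proof. ∎

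### B.3 A change of variables

Let $P,P'$ be as in Theorem 3(a) or Theorem 4. Write $\nu[\cdot]=E_P[\cdot]-E_{P'}[\cdot]$, and fix a reference larva $\bar g$ in the support of $P$.

The age $A_T^g(x)$, for $x\in[0,\ell]$, has the same law in both populations. For monitored laws this is immediate. For destructive laws it follows from $\{A_T^g(x)\le t\}=\{L_T(t)\ge x\}$. Since the age is continuous in $g$, we have $|A_T^g(x)-A_T^{\bar g}(x)|\le\sigma$ on both supports. Lemma 1 gives
$$|\partial_x^j(g-\bar g)|\le Ch^{s-j}\quad\text{on }\mathcal T\times[-h,\ell+h],\qquad0\le j\le s. \tag{6}$$
All later bounds are uniform over the two supports.

We use the length $x$ of the reference larva as a clock. A temperature history becomes a function $\vartheta(x)$. A step function $\vartheta$ corresponds to a schedule with the same number of stages and deterministic durations. Write the length of a larva $g$, hatched together with $\bar g$, as $x+\rho\zeta^\vartheta(x)$. Then
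$$\frac{d\zeta^\vartheta}{dx}=v_{\vartheta(x)}(x,\zeta^\vartheta),\qquad\zeta^\vartheta(0)=0, \tag{7}$$
where $v_T=\bar v_T+U_T$ and
$$\bar v_T(x,\zeta)=\frac{\bar g(T,x+\rho\zeta)-\bar g(T,x)}{\rho\,\bar g(T,x)},\qquad U_T(x,\zeta)=\frac{(g-\bar g)(T,x+\rho\zeta)}{\rho\,\bar g(T,x)}.$$
Put $a_T=\partial_x\bar g/\bar g$ and $b_T=\partial_x^2\bar g/\bar g$. These are bounded and deterministic.

For $x\in[0,\ell]$ we have $|v_T|\le C_0(1+|\zeta|)$. So the flow of (7) from $x$ to $y\ge x$ maps $W_x=\{\zeta:1+|\zeta|\le2e^{C_0x}\}$ into $W_y$. In particular $\zeta^\vartheta$ is bounded.

It suffices to prove that, for every piecewise continuous $\vartheta$ and every $x^*\in[0,\ell]$,
$$\nu[\zeta^\vartheta(x^*)]=O(\eta^m). \tag{8}$$
Indeed, (8) gives $|M_P(t_h)-M_{P'}(t_h)|\le C\rho\eta^m$. If $M_P(t_h)=M_{P'}(t_h')$, then (2) yields $|t_h-t_h'|\le C\rho\eta^m$.

### B.4 Proof of Theorem 3(a)

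Here $\rho=h^3$ and $\eta=h^2$. Stages may have duration zero, so we can assume $q\le3$. We first find functions whose means are fixed by the laboratory data. We then show how accurately those means carry over to an arbitrary temperature history.

Primes now denote derivatives in $\zeta$. By (6), on any fixed bounded range of $\zeta$,
$$U_T^{(j)}=O(h^{2j})\quad(0\le j\le3),$$
$$v_T=O(1),\quad v_T'=a_T+O(h^2),\quad v_T''=h^3b_T+O(h^4),\quad v_T'''=O(h^6). \tag{9}$$
A flow map $\phi$ of (7) satisfies $\phi'=\exp\int v'$ and $\phi''=\phi'\int v''\phi'$, with integrals taken along the orbit. Hence
$$\phi'=\mu+O(h^2),\qquad\phi''=h^3\lambda+O(h^4),\qquad\phi'''=O(h^6), \tag{10}$$
where $\mu$, $1/\mu$ and $\lambda$ are bounded, deterministic and independent of $\zeta$.

Consider bounded measurable functions $F$ of $g$ and $\zeta\in W_y$, with $g$ suppressed from the notation. Let $\mathcal N_k(y,T)$ be the linear space of those for which
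$$\nu[F(\zeta^\vartheta(y))]=0$$
whenever $\vartheta$ consists of $k+1$ constant stages on $[0,y]$, the last at $T$. Empty stages are allowed. Thus $\mathcal N_k(y,T)\subset\mathcal N_{k-1}(y,S)$ for $k\ge1$ and every temperature $S$.

For $F\in\mathcal N_k(y,T)$ and $x\le y$, put $F_x=F\circ\phi$, where $\phi$ is the flow from $x$ to $y$ at constant temperature $T$. Then $F_x\in\mathcal N_k(x,T)$. For a temperature $S$ and $j\in\{1,2\}$, define
$$D^j_{x,S}F=wF_x'-j\alpha F_x,\qquad w=(v_S-v_T)(x,\cdot),\quad\alpha=(a_S-a_T)(x).$$

**Lemma 2.** *Let $k\ge1$ and let $F\in\mathcal N_k(y,T)$ have a bounded continuous derivative. Then $D^j_{x,S}F\in\mathcal N_{k-1}(x,S)$ for $x<y$. Moreover, for every piecewise continuous $\vartheta$,*
$$|\nu[F(\zeta^\vartheta(y))]|\le C\int_0^y\big|\nu[(D^j_{x,\vartheta(x)}F)(\zeta^\vartheta(x))]\big|\,dx.$$

*Proof.* Put $I(x)=\nu[F_x(\zeta^\vartheta(x))]$, so that $I(0)=0$. Since $\partial_xF_x=-v_TF_x'$,
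$$\frac{dI}{dx}=j\alpha I+\nu[(D^j_{x,\vartheta(x)}F)(\zeta^\vartheta(x))], \tag{11}$$
with $\alpha$ evaluated at $S=\vartheta(x)$. Gronwall's inequality gives the bound.

Now let $\vartheta$ have $k$ stages on $[0,x]$, the last at $S$, and prolong that stage to $y$. Then $I$ vanishes on $[x,y]$, because $F_{x'}\in\mathcal N_{k-1}(x',S)$ for each $x'$ in that interval. Taking the right derivative at $x$ in (11) proves the first assertion. ∎

Write $|F|_j$ for the supremum of $|F^{(j)}|$ over $g$ and $\zeta\in W_y$, and set
$$N_k(F)=|F|_{k+1}+h^2\sum_{j=1}^k|F|_j.$$
By (10), $N_k(F_x)\le CN_k(F)$ for $k\le2$.

**Lemma 3.** *If $k\in\{0,1,2\}$ and $F\in\mathcal N_k(y,T)$, then $|\nu[F(\zeta^\vartheta(y))]|\le CN_k(F)$ for every piecewise continuous $\vartheta$.*

*Proof.* For $k=0$, compare $\vartheta$ with the constant history $T$. The two values of $F$ differ by at most $C|F|_1$, and $\nu$ annihilates the second.

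For $G=D^j_{x,S}F$ we have, whenever the derivatives exist,
$$G'=wF_x''+(w'-j\alpha)F_x',\qquad G''=wF_x'''+(2w'-j\alpha)F_x''+w''F_x'. \tag{12}$$
By (9), $w=O(1)$, $w'=\alpha+O(h^2)$ and $w''=O(h^3)$. For $k\in\{1,2\}$ take $j=k$. The coefficient of $F_x^{(k)}$ in $G^{(k)}$ is then $O(h^2)$, so $N_{k-1}(G)\le CN_k(F)$. Lemma 2 and induction on $k$ finish the proof. ∎

Fix $y$ and $T$. Abbreviate $U=U_T(y,\cdot)$, $v=v_T(y,\cdot)$, $\bar v=\bar v_T(y,\cdot)$ and $a=a_T(y)$. Put $U_j=U^{(j)}(0)=O(h^{2j})$ for $j\le2$. Let $\Phi_r$ be the flow of
$$d\xi/dr=1+\rho v(\xi).$$
A larva of length $y+\rho\zeta$, kept at $T$ for a further time $r\rho/\bar g(T,y)$, reaches length $y+\rho\Phi_r(\zeta)$.

**Lemma 4.** *For every deterministic polynomial $f$ and every $r\in[0,2]$, the function $(Uf)\circ\Phi_r$ belongs to $\mathcal N_{q-1}(y,T)$.*

*Proof.* Let $\vartheta$ have $q$ stages, the last at $T$. For all $r\ge0$, the variable $\xi_r=\Phi_r(\zeta^\vartheta(y))$ has the same law under $P$ and $P'$. Apply a primitive of $f$ to $\xi_r$ and take the right derivative in $r$. This gives
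$$\nu\big[\big((1+\rho\bar v+\rho U)f\big)(\xi_r)\big]=0.$$
The function $(1+\rho\bar v)f$ is deterministic, so its contribution is zero. ∎

The case $q=3$ needs two correction terms. Write $F\approx G$ if $F-G$ and its first three derivatives are $O(h^6)$.

**Lemma 5.** *If $q=3$, there are $H_1,H_2\in\mathcal N_2(y,T)$ with*
$$H_1\approx\tfrac12h^3U_1\zeta^2,\qquad H_2\approx\tfrac12U_2\zeta^2+\omega\zeta,$$
*where $\omega=O(h^5)$ does not depend on $\zeta$.*

*Proof.* Call $F$ *available* if $F\approx H$ for some $H\in\mathcal N_2(y,T)$. This property is preserved by linear combinations with bounded deterministic coefficients.

Put $v_1=a+U_1$. By (9),
$$U(\xi)\approx U_0+U_1\xi+\tfrac12U_2\xi^2,\qquad\rho v(\xi)\approx\rho(U_0+v_1\xi).$$
The equation $\Phi_r=\zeta+r+\rho\int_0^rv(\Phi_{r'})\,dr'$ shows that $\Phi_r-\zeta-r$ and its first three derivatives are $O(\rho)$. Substituting this back gives
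$$\Phi_r\approx\zeta+r+\rho p_r,\qquad p_r=U_0r+v_1(r\zeta+r^2/2).$$

Apply Lemma 4 with $f(\xi)=\rho(\xi-r)^j$ for $j=1,2$. It shows that $\rho\{U_0+U_1(\zeta+r)\}\zeta^j$ is available. For $j=2$, the difference between $r=1$ and $r=0$ shows that $\rho U_1\zeta^2$ is available. This provides $H_1$. The case $j=1$, $r=0$ then shows that $\rho U_0\zeta$ is available.

Next take $f(\xi)=(\xi-r)^2/2$. Lemma 4 shows that
$$Q_r=\tfrac12\zeta^2\{U_0+U_1(\zeta+r)+\tfrac12U_2(\zeta+r)^2\}+\rho p_r\{U_0\zeta+\tfrac32U_1\zeta^2+rU_1\zeta\}$$
is available. Over $r=0,1,2$, the second difference of $p_r$ is $v_1$, and that of $rp_r$ is $2U_0+2v_1\zeta+3v_1$. Since $\rho U_1^2=O(h^7)$,
$$Q_2-2Q_1+Q_0\approx\tfrac12U_2\zeta^2+a\big(\rho U_0\zeta+\tfrac72\rho U_1\zeta^2\big)+3\rho U_1(U_0+a)\zeta.$$
The middle term is available. Subtracting it gives $H_2$, with $\omega=3\rho U_1(U_0+a)$. ∎

*Proof of (8).* Let $f_y$ be the flow of the deterministic field $\bar v_\vartheta$ from $y$ to $x^*$. Differentiating $f_y(\zeta^\vartheta(y))$ in $y$, and using $f_0(0)=0$, gives the variation of constants formula
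$$\zeta^\vartheta(x^*)=\int_0^{x^*}f_y'(\zeta^\vartheta(y))\,U_{\vartheta(y)}(y,\zeta^\vartheta(y))\,dy.$$
By (10) with $g=\bar g$, we have $f_y'(\zeta)=\mu_0+h^3\lambda_0\zeta+O(h^6)$, where $\mu_0=f_y'(0)$ and $\lambda_0=h^{-3}f_y''(0)$ are bounded and deterministic. Fix $y$, let $T=\vartheta(y)$ and put
$$F=(\mu_0+h^3\lambda_0\zeta)\,U(\zeta).$$
It is enough to prove that $\nu[F(\zeta^\vartheta(y))]=O(h^{2q})$, uniformly in $y$.

Lemma 4 with $r=0$ gives $F\in\mathcal N_{q-1}(y,T)$. Also
$$F'=\mu_0U_1+O(h^3),\qquad F''=\mu_0U_2+2\lambda_0h^3U_1+O(h^6),\qquad F'''=O(h^6). \tag{13}$$
Thus $N_0(F)=O(h^2)$ and $N_1(F)=O(h^4)$. Lemma 3 settles the cases $q=1$ and $q=2$.

Let $q=3$. Fix $x<y$ and $S$, and put $G=D^1_{x,S}F$. By Lemma 2, $G\in\mathcal N_1(x,S)$. Equations (10) and (13) give
$$F_x'=\mu\mu_0U_1+O(h^3),\qquad F_x'''=O(h^6),$$
$$F_x''=\mu^2\mu_0U_2+(2\mu^2\lambda_0+\lambda\mu_0)h^3U_1+O(h^6).$$
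Now (9) and (12), with $j=1$, give $G'=O(h^4)$ and
$$G''=\alpha F_x''+h^3(b_S-b_T)(x)\,F_x'+O(h^6)=c_1h^3U_1+c_2U_2+O(h^6).$$
Here $c_1$ and $c_2$ are bounded, deterministic and independent of $\zeta$.

Let $H=\mu^{-2}(c_1H_1+c_2H_2)\in\mathcal N_2(y,T)$. By Lemma 5 and (10),
$$|H_x|_1+|H_x|_2=O(h^4),\qquad|H_x|_3=O(h^6),\qquad H_x''=G''+O(h^6).$$
Consequently $H_x\in\mathcal N_2(x,T)$ has $N_2(H_x)=O(h^6)$, and $G-H_x\in\mathcal N_1(x,S)$ has $N_1(G-H_x)=O(h^6)$. Applying Lemma 3 to each gives $\nu[G(\zeta^\vartheta(x))]=O(h^6)$, uniformly in $x$ and $S$. Lemma 2 then gives $\nu[F(\zeta^\vartheta(y))]=O(h^6)$. This proves (8), and with it Theorem 3(a). ∎

### B.5 Proof of Theorem 3(b)

The risk is nonincreasing in both sample sizes, so the limit exists. The lower bound follows from Theorem 1.

The set $\mathcal G_3$ is compact and metrizable by the Arzelà–Ascoli theorem. Condition (H2) says that $P\otimes P$ gives full mass to a closed set. Hence $\Theta=\mathcal P_3(\sigma)\times[t_a,t^*]$ is compact and metrizable, with the weak topology on the first factor.

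Choose continuous functions $\psi_1,\psi_2,\dots$ of the pair (schedule, measured length), bounded by one, whose expectations determine its law. The map
$$\Psi(P,t)=\big(M_P(t),\,2^{-1}E_P\psi_1,\,2^{-2}E_P\psi_2,\dots\big)$$
is continuous from $\Theta$ to the space of summable sequences. Its empirical version $\widehat\Psi$ satisfies $E\|\widehat\Psi-\Psi(P,t_h)\|_1=O(N^{-1/2}+n_{obs}^{-1/2})$, uniformly on $\Theta$.

Let $(\widehat P,\widehat t_h)$ be the first point of a fixed dense sequence in $\Theta$ that minimizes $\|\Psi-\widehat\Psi\|_1$ to within $1/N$. Then $\|\Psi(\widehat P,\widehat t_h)-\Psi(P,t_h)\|_1$ tends to zero in probability, uniformly on $\Theta$.

Suppose $\Psi(P,t)=\Psi(P',t')$. Gaussian convolution is injective, so the laws of the true length agree for almost every schedule. By continuity and full support they agree for every schedule. Part (a) gives $|t-t'|\le C\sigma^{\gamma(q,3)}$.

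By compactness, for each $\epsilon>0$, any two points of $\Theta$ with sufficiently close images under $\Psi$ satisfy $|t-t'|\le C\sigma^{\gamma(q,3)}+\epsilon$. The loss is bounded, so the upper bound follows. ∎

### B.6 Proof of Theorem 4

We prove (8). Taylor's formula and (6) give, for bounded $\zeta$,
$$v_{\vartheta(x)}(x,\zeta)=a_{\vartheta(x)}(x)\,\zeta+p(x,\zeta)+O(\eta^s),$$
$$p(x,\zeta)=\sum_{j=0}^{s-1}\eta^jY_j(x)\zeta^j+\sum_{j=2}^{s-1}\eta^{j-1}k_j(x)\zeta^j.$$
Here
$$Y_j=\frac{h^{j-s}\,\partial_x^j(g-\bar g)}{j!\,\bar g},\qquad k_j=\frac{h^{j-1}\,\partial_x^j\bar g}{j!\,\bar g},$$
evaluated at $(\vartheta(x),x)$. Both are bounded, and $k_j$ is deterministic. Define
$$(\Gamma\zeta)(x)=\int_0^x\exp\Big(\int_y^xa_{\vartheta(r)}(r)\,dr\Big)\,p(y,\zeta(y))\,dy.$$
Then $\zeta^\vartheta=\Gamma\zeta^\vartheta+O(\eta^s)$. For small $\eta$, the operator $\Gamma$ preserves a fixed ball in the supremum norm that contains $\zeta^\vartheta$ and $0$. Its Lipschitz constant there is $O(\eta)$. Hence $\zeta^\vartheta=\Gamma^m(0)+O(\eta^m)$.

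By induction on the number of iterations, $\Gamma^m(0)(x^*)$ is a finite sum of terms of the form
$$\eta^{d-1}\int_{[0,x^*]^d}K(y_1,\dots,y_d)\prod_{i=1}^dY_{j_i}(y_i)\,dy_1\cdots dy_d,\qquad d\ge1,$$
with bounded deterministic kernels $K$. Indeed, a product of $j$ such terms with $d$ random factors in total carries the power $\eta^{d-j}$. Multiplying it by $\eta^jY_j$ or by $\eta^{j-1}k_j$, and integrating, restores the stated form.

Terms with $d>m$ are $O(\eta^m)$. Suppose $d\le m$, so that $d\le q$. For almost every $(y_1,\dots,y_d)$ the points are distinct and interior to $[0,\ell]$. They can then be placed inside separate stages of a monitored experiment, with temperature $\vartheta(y_i)$ on the stage containing $y_i$. That experiment reveals every factor $Y_{j_i}(y_i)$, so $\nu$ annihilates their product. This proves (8). ∎

## References

Banks, H. T. and Fitzpatrick, B. G. (1991). Estimation of growth rate distributions in size structured population models. *Quarterly of Applied Mathematics*, 49, 215–235.

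Barrington, D. A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38, 150–164.

Ben-Or, M. and Cleve, R. (1992). Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21, 54–58.

Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO 2016*.

Chen, X. (2018). Structure theory for ensemble controllability, observability, and duality. arXiv:1804.10882.

Heckman, J. J., Smith, J. and Clements, N. (1997). Making the most out of programme evaluations and social experiments. *Review of Economic Studies*, 64, 487–535.

Kingsolver, J. G., Ragland, G. J. and Shlichta, J. G. (2004). Quantitative genetics of continuous reaction norms: thermal sensitivity of caterpillar growth rates. *Evolution*, 58, 1521–1529.

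Lyons, R., Dukic, V. and Bortz, D. M. (2026). From individual trajectories to population densities: weak-form inference of heterogeneous growth laws. arXiv:2609.31955.

Pigoli, D., Aston, J. A. D., Ferraty, F., Mazumder, A., Richards, C. and Hall, M. J. R. (2017). Estimation of temperature-dependent growth profiles for the assessment of time of hatching in forensic entomology. arXiv:1709.00623.

Sainsbury, K. J. (1980). Effect of individual variability on the von Bertalanffy growth equation. *Canadian Journal of Fisheries and Aquatic Sciences*, 37, 241–247.

Schötz, C. and Siebel, M. (2024). Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.

Sontag, E. D., Wang, Y. and Megretski, A. (2006). Input classes for identification of bilinear systems. arXiv:math/0610633.

Zeng, S., Waldherr, S., Ebenbauer, C. and Allgöwer, F. (2015). Ensemble observability of linear systems. arXiv:1507.01841.
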